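# Sampling limits for Hankel norm approximation in reduced order modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced-order model of degree $k$ can be built from transfer function samples by fitting an intermediate system and then applying Hankel norm approximation (HNA). Yu and Townsend bound the excess of its error over the optimal value $\sigma_{k+1}$ by twice the fitting error. We determine how far a deterministic algorithm that uses $N$ exact samples can improve on this. We consider rational transfer functions that are bounded by one outside an analytic Jordan region in the left half-plane and have $\sigma_{k+1}\ge\tau$, for fixed $k\ge1$ and a fixed small $\tau>0$. The best worst-case fitting error has order $\rho^N$, where $\rho$ is a conformal modulus. We prove that $\rho$ is also the optimal geometric rate for the excess if the samples lie on the imaginary axis, or if their locations are fixed in advance. Without these restrictions, the optimal excess has order exactly $\rho^{2N}$. It is attained with two rounds of sampling and requires no gap between Hankel singular values.

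## 1. Introduction

Many linear, time-invariant systems are accessible only through evaluations of their transfer functions, and each evaluation costs an experiment or a large linear solve. One therefore wants to know how many evaluations a good reduced-order model requires and where to take them. In this paper, we study these questions in the Hankel norm, for systems whose poles lie in a known region.

More formally, let $G(s)=\mathbf D+\mathbf C(sI-\mathbf A)^{-1}\mathbf B$ be a stable, complex, $p\times m$ transfer function. The smallest Hankel error of a stable model $\hat G$ of degree at most $k$ is the Hankel singular value $\sigma_{k+1}(G)$ [1, 4]. We measure the quality of $\hat G$ by its *excess*
$$\operatorname{exc}(G,\hat G)=\|G-\hat G\|_H-\sigma_{k+1}(G).$$
Yu and Townsend [13] sample $G$ on the imaginary axis, fit a rational function $\tilde G$ with the block-AAA algorithm, and reduce $\tilde G$ by HNA. For an exact second stage they obtain [13, eq. (4.1)]
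$$\operatorname{exc}(G,\hat G)\le 2\|G-\tilde G\|_\infty. \tag{1.1}$$
This estimate pays for recovering all of $G$, although only a model of degree $k$ is wanted. We ask whether that cost is necessary.

Let $E$ be the compact region enclosed by an analytic Jordan curve in the open left half-plane, and let $\Omega$ be its complement in the Riemann sphere. The left half-plane with $E$ removed is conformally equivalent to an annulus $\rho<|w|<1$, and this defines $\rho$. Let $\mathcal G$ consist of the rational $p\times m$ functions, of any degree, with $\|G\|\le1$ on $\overline\Omega$. Set
$$\mathcal G_\tau=\{G\in\mathcal G:\sigma_{k+1}(G)\ge\tau\}.$$

A *sample* is the exact value of $G$ at a point of $\Omega$. A point requested $j$ times returns $j$ Taylor coefficients. An *algorithm* is a deterministic rule that takes $N$ samples and returns a stable model of degree at most $k$. Each sample location may depend on earlier answers, and computation is free. Define
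$$e_N(\tau)=\inf_{\text{algorithms}}\ \sup_{G\in\mathcal G_\tau}\operatorname{exc}(G,\hat G).$$
We write $e_N^{\rm axis}$ when the samples must lie on the imaginary axis but may be adaptive. We write $e_N^{\rm fixed}$ when they may lie anywhere in $\Omega$ but must be chosen in advance.

**Theorem 1.1.** *Fix $E$ and $k,m,p\ge1$. There is a $\tau_0>0$ such that the following statements hold for $0<\tau\le\tau_0$, with constants $c,C>0$ depending only on $E$, $k$, and $\tau$.*

*(a) Sampling on the axis and nonadaptive sampling satisfy*
$$\lim_{N\to\infty}e_N^{\rm axis}(\tau)^{1/N}=\lim_{N\to\infty}e_N^{\rm fixed}(\tau)^{1/N}=\rho.$$
*If $E$ is a disk, then $c\rho^N\le e_N^{\rm axis}(\tau)\le C\rho^N$.*

*(b) Unrestricted sampling satisfies $c\rho^{2N}\le e_N(\tau)\le C\rho^{2N}$.*

*(c) With no lower bound on $\sigma_{k+1}$, we have $c\rho^N/N\le e_N(0)\le C\rho^N$.*

The upper bounds in (a) and (c) come from (1.1), with a bounded interpolant as the first stage. Thus, the two-stage principle has the optimal geometric rate for frequency-response data. The lower bound in (a) applies to the algorithm of [13] with any grid and any parameters.

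Part (b) shows that leaving the axis and adapting, when used together, double the number of correct digits of the excess. No estimate of the form (1.1) can show this, because $G$ itself cannot be recovered to better than order $\rho^N$. For example, the disk with diameter $[-\kappa,-1]$ has $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For large $\kappa$ and $\epsilon\to0$, an excess of $\epsilon$ costs about $\frac12\sqrt\kappa\log(1/\epsilon)$ samples on the axis and $\frac14\sqrt\kappa\log(1/\epsilon)$ unrestricted samples.

Fitting frequency samples and then reducing goes back at least to Gu, Khargonekar, and Lee [6]. The use of Blaschke products for the optimal recovery of $G$ is classical; see Fisher and Micchelli [3]. The continuity of best Hankel approximation was studied by Hayashi, Trefethen, and Gutknecht [8] and by Chui and Li [2]. Our lower bounds need an estimate in the opposite direction, showing that the best approximant must move. Data-driven balanced truncation has been developed with samples on the axis [5] and in the right half-plane [14], and minimax bounds are known for estimating the $H^\infty$ norm from noisy data [12]. We know of no earlier sampling lower bound for the Hankel excess.

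We borrow two further ideas. Hermite interpolation at reflected poles comes from $H^2$ model reduction [7, 9]. The doubling in (b) is akin to the gain of quadrature over interpolation, surveyed by Trefethen [11].

The remaining sections are arranged as follows. Section 2 collects background material. Section 3 presents the algorithm that attains (b), and Section 4 gives the lower bounds. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. The Hankel operator on the unit circle

A Möbius map from the left half-plane onto the unit disk $\mathbb D$ preserves degrees, Hankel singular values, and $\|\cdot\|_\infty$ [4]. From now on we work in the disk variable $z$, chosen so that $0$ is interior to $E$. The imaginary axis becomes the unit circle $\mathbb T$, and a rational function is *stable* if all its poles lie in $\mathbb D$. Reflection is denoted by $z^\#=1/\bar z$ and $F^\#(z)=F(z^\#)^*$.

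The symbol $\int$ without a measure denotes the mean over $\mathbb T$, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are norms on $\mathbb T$. Let $P_+$ and $P_-$ project onto the Hardy space $H^2$ and its orthogonal complement $H^2_-$. The antilinear isometry $Jx=\bar z\bar x$ interchanges these spaces. The Hankel operator and Hankel norm of $F$ are
$$\Gamma_Fx=P_-(Fx)\quad(x\in H^2),\qquad \|F\|_H=\|\Gamma_F\|\le\|F\|_\infty .$$
Let $\mathcal R_k$ be the set of stable functions of McMillan degree at most $k$ that vanish at $z=\infty$. By Kronecker's theorem, the bounded Hankel operators of rank at most $k$ are exactly the $\Gamma_R$ with $R\in\mathcal R_k$.

### 2.2. The Adamyan–Arov–Krein theory

We use the following results [1, 4, 10].

**Theorem 2.1.** *Let $F$ be a stable rational $p\times m$ function.*

*(a) There is a rational $\Phi=H\Theta^{-1}$ with $P_-\Phi\in\mathcal R_k$ and $\|F-\Phi\|_\infty=\sigma_{k+1}(F)$. Here $H$ and $\Theta$ are rational and analytic on $\overline{\mathbb D}$, $\Theta$ is unitary on $\mathbb T$, and $\det\Theta$ is a Blaschke product of degree at most $k$.*

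*(b) If $F$ is scalar and $\sigma_k>\sigma_{k+1}>0$, then $\|F-r\|_H$ has a unique minimizer $r_0\in\mathcal R_k$. Moreover, $F-r_0-(\Gamma_Fv)/v$ is bounded and analytic in $\mathbb D$ for every right singular vector $v$ belonging to $\sigma_{k+1}$.*

We call $\Phi$ an *AAK approximant* of $F$.

### 2.3. Samples and Blaschke products

Let $\varphi:\Omega\to\mathbb D$ be a conformal bijection. For a list $Z=(z_1,\dots,z_N)$ of points in $\Omega$, define
$$B_Z=\prod_{j=1}^N\frac{\varphi-\varphi(z_j)}{1-\overline{\varphi(z_j)}\varphi}.$$
Points in a list are always counted with multiplicity. If $F_1,F_2\in\mathcal G$ agree on $Z$, the maximum principle gives
$$\|F_1-F_2\|\le2|B_Z|\quad\text{in }\Omega. \tag{2.1}$$

Let $w$ map $\mathbb D\setminus E$ conformally onto $\rho<|w|<1$, with $|w|=1$ on $\partial E$. By reflection, $w$ maps $\Omega\setminus E^\#$ onto $\rho^2<|w|<1$, and it continues conformally across both boundary curves. For $\rho^2\le t<1$, let $L_t$ be the level curve $|w|=t$. In particular, $L_\rho=\mathbb T$ and $L_{\rho^2}=\partial E^\#$. On $E^\#$, we interpret $\max\{t,|w|\}$ as $t$.

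**Lemma 2.2.** *There are $c>0$ and $C_0\ge1$, depending only on $E$, such that the following hold for every list $Z$ of $N$ points.*

*(a) We have $\|B_Z\|_2\ge c\rho^N$ and $\max_{L_t}|B_Z|\ge t^N$. If $Z\subset\mathbb T$, then $\max_{E^\#}|B_Z|\ge\rho^N$.*

*(b) If $t\in\{\rho,\rho^2\}$ and $Z\subset L_t$ is equispaced in $\arg w$, then $|B_Z|\le C_0\max\{t,|w|\}^N$ in $\Omega$.*

*(c) There is a scalar rational function $B$ with $\frac12|B_Z|\le|B|\le|B_Z|$ on $\overline\Omega$.*

*Proof.* See Appendix A. ∎

## 3. A two-round algorithm for model reduction

In this section and in Appendix B, constants depend only on $E$. Let $Z_n$ consist of $n$ points of $\partial E^\#$ that are equispaced in $\arg w$, and put $\eta=2C_0\rho^n$. By Lemma 2.2(b),
$$2|B_{Z_n}|\le\eta\ \text{ on }\mathbb T,\qquad 2|B_{Z_n}|\le\eta^2\ \text{ on }E^\#. \tag{3.1}$$
These samples therefore determine $G$ to twice as many digits on $E^\#$ as on $\mathbb T$. Our aim is to transfer the higher accuracy to the excess.

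### 3.1. Correcting an AAK approximant

Suppose that $F_1,F_2\in\mathcal G$ agree on $Z_n$. Let $\Phi=H\Theta^{-1}$ be an AAK approximant of $F_1$, and let $\gamma=\sigma_{k+1}(F_1)>0$. We update $\Phi$ for $F_2$ by setting
$$Y=\gamma^{-2}(F_2-F_1)^\#(F_1\Theta-H),\qquad \Phi'=\big(H+P_+(F_1Y)\big)\big(\Theta+P_+Y\big)^{-1}. \tag{3.2}$$

**Lemma 3.1.** *There is a $c_0\in(0,1/2]$ such that, if $\eta\le c_0\gamma$, then $P_-\Phi'\in\mathcal R_k$ and*
$$\|F_2-\Phi'\|_\infty\le\gamma+C\eta^2/\gamma^2,\qquad \|\Phi'-\Phi\|_\infty\le C(\eta+\eta^2/\gamma^2).$$

*Proof.* See Appendix B. ∎

The second inequality keeps $\Phi'$ close to $\Phi$ even when singular values cluster. Consequently, samples chosen for $\Phi$ remain useful for $\Phi'$.

### 3.2. Hankel error of the reduced system

**Algorithm 3.1. Computing a reduced model from two rounds of samples**

**Input:** A target degree $k$, an integer $n\ge1$, and access to samples of $G\in\mathcal G$.

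**Round I: The reflected pole region**

1. Sample $G$ on $Z_n$, and choose any $F_1\in\mathcal G$ that matches the data.
2. Compute $\gamma=\sigma_{k+1}(F_1)$ and an AAK approximant $\Phi=H\Theta^{-1}$ of $F_1$. If $\eta>c_0\gamma^2/2$, return $\hat G=P_-\Phi$.

**Round II: The reflected poles of the model**

3. Sample $G$ twice at $a^\#$ for each zero $a$ of $\det\Theta$. Choose any $F_2\in\mathcal G$ that matches the data from both rounds.
4. Return $\hat G=P_-\Phi'$, where $\Phi'$ is given by (3.2).

The interpolants in steps 1 and 3 exist because $G$ is one.

**Theorem 3.2.** *For every $G\in\mathcal G$, Algorithm 3.1 uses at most $n+2k$ samples and returns $\hat G\in\mathcal R_k$ with*
$$\operatorname{exc}(G,\hat G)\le C\min\left\{\rho^n,\ \frac{\rho^{2n}}{\sigma_{k+1}(G)^2}\right\},$$
*where $C$ depends only on $E$.*

*Proof.* See Appendix B. ∎

In particular, $C$ does not depend on $k$, the degree of $G$, the numbers of inputs and outputs, or any gap between singular values.

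## 4. Lower bounds for all algorithms

### 4.1. A lower bound at a fixed system

The next theorem identifies two obstructions that are present at every scalar system whose singular value $\sigma_{k+1}$ is simple.

**Theorem 4.1.** *Let $k\ge1$, and let $f$ be a scalar stable rational function with $\sigma_k>\sigma_{k+1}>\sigma_{k+2}$. Let $r_0\in\mathcal R_k$ be its best Hankel approximant, and set*
$$\mathcal A=\{\lambda^\#:\lambda\text{ is a pole of }f-r_0\}.$$
*There is a finite set $\mathcal H$ of polynomials in $1/z$ such that, for each sufficiently small $\epsilon>0$, the following holds with some $c=c(f,k,\epsilon)>0$. For every stable rational $B$ with $\|B\|_\infty\le1$, there are $h\in\mathcal H$ and $|\zeta|=1$ with*
$$\inf_{r\in\mathcal R_k}\max\{\operatorname{exc}(f,r),\ \operatorname{exc}(f+\epsilon\zeta hB,r)\}\ge c\Big(\max_{a\in\mathcal A}|B(a)|+\|B\|_2^2\Big).$$

*Proof.* See Appendix C. ∎

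Taking $B$ to be a small constant shows that the linear dependence in (1.1) is unavoidable at every such $f$, for any second stage that sees only $\tilde G=f$.

Now suppose also that $\max_{\overline\Omega}|f|<1$ and $\sigma_{k+1}(f)>\tau$. Run an algorithm on $f$, let $Z$ be its list of sample points, and take $B$ from Lemma 2.2(c). For a small $\epsilon$ independent of $Z$ and $N$, the function $f+\epsilon\zeta hB$ belongs to $\mathcal G_\tau$. It answers every query as $f$ does, so it receives the same output. By Lemma 2.2(a), the algorithm satisfies
$$\sup_{G\in\mathcal G_\tau}\operatorname{exc}(G,\hat G)\ge c_f\Big(\max_{a\in\mathcal A}|B_Z(a)|+\rho^{2N}\Big), \tag{4.1}$$
where $c_f>0$ is independent of $N$ and of the algorithm.

The same bound holds for $p\times m$ systems. Indeed, we may place the scalar function in the $(1,1)$ entry and zeros elsewhere. Keeping only the $(1,1)$ entry of the output increases neither its degree nor its error.

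### 4.2. An example with explicit poles

For $1/2\le\beta<1$, define
$$f_\beta(z)=\alpha\left(\frac1{z^{k+1}}+\frac{\beta^{-1}-\beta}{z}\right),\qquad r_\beta(z)=\alpha(\beta^{-1}-\beta)\frac{z^{k-1}}{z^k-\beta}.$$
Fix a disk $\{|z|\le d\}\subset E$, and choose $\alpha>0$ so that $|f_\beta|\le1/2$ on $|z|\ge d$ for all these $\beta$.

The nonzero part of the Hankel matrix of $f_\beta/\alpha$ is the direct sum of $\left[\begin{smallmatrix}\beta^{-1}-\beta&1\\1&0\end{smallmatrix}\right]$ and a permutation matrix of order $k-1$. Its singular values are $\beta^{-1},1,\dots,1,\beta$, so $\sigma_{k+1}(f_\beta)=\alpha\beta$ is simple. Moreover,
$$f_\beta-r_\beta=-\alpha\beta\,\frac{1-\beta z^k}{z^{k+1}(z^k-\beta)}$$
has modulus $\alpha\beta$ on $\mathbb T$. Hence $r_\beta$ is the best approximant, and $\mathcal A$ contains $\infty$ and $\beta^{-1/k}$. We set $\tau_0=\alpha/4$.

### 4.3. Completing the proof of Theorem 1.1

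*Upper bounds.* Sample at $N$ points of $\mathbb T$ that are equispaced in $\arg w$, and apply HNA to any interpolant in $\mathcal G$. By (1.1), (2.1), and Lemma 2.2(b), the excess is at most $4C_0\rho^N$. This gives the upper bounds in (a) and (c). For (b), use Theorem 3.2 with $n=N-2k$, and return zero if $N\le2k$.

*Unrestricted samples.* The lower bound in (b) is (4.1) with $f=f_{1/2}$.

*Samples on the axis.* Fix $\delta>0$. The Green function $g$ of $\Omega$ is uniformly continuous on $E^\#\times\mathbb T$, and $\log|B_Z|=-\sum_jg(\cdot,z_j)$. By Lemma 2.2(a), any sufficiently dense finite set $X\subset\operatorname{int}E\setminus\{0\}$ therefore satisfies
$$\max_{X^\#}|B_Z|\ge e^{-\delta N}\rho^N\quad\text{for all }N\text{ and all }Z\subset\mathbb T.$$
Take $k+1$ disjoint sets $X_0,\dots,X_k$ of this kind, and put
$$f=f_{1/2}+t\sum_{\lambda\in X_0\cup\dots\cup X_k}\frac1{z-\lambda}.$$
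For small $t>0$, the hypotheses of (4.1) hold. The best approximant has at most $k$ poles, so it has none in some $X_i$. Then $X_i^\#\subset\mathcal A$, and (4.1) gives $e_N^{\rm axis}\ge c_fe^{-\delta N}\rho^N$. Take $N$th roots and let $\delta\to0$.

If $E$ is a disk, choose the Möbius map so that $E=\{|z|\le\rho\}$. Then $|B_Z(\infty)|=\rho^N$ for every $Z\subset\mathbb T$, and $f_{1/2}$ gives the lower bound $c\rho^N$.

*Samples fixed in advance.* Fix $t\in(\rho^2,\rho)$, and choose $\beta$ so close to $1$ that $L_t$ lies outside the circle $|z|=\beta^{-1/k}$. Given $Z$, Lemma 2.2(a) and the maximum principle provide a point $a$ on this circle with $|B_Z(a)|\ge t^N$.

Since $Z$ does not depend on the system, we may now choose a rotation $f(z)=f_\beta(e^{i\vartheta}z)$ for which $a\in\mathcal A$. Rotations preserve Hankel singular values and suprema over $|z|\ge d$. Thus, after rotating $\mathcal H$ too, the same $\epsilon$ and $c_f$ serve for all $\vartheta$. It follows that $e_N^{\rm fixed}\ge c_tt^N$. Take $N$th roots and let $t\to\rho$.

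*The case $\tau=0$.* Run the algorithm on $\rho^Nf_{1/2}$, take $B$ from Lemma 2.2(c), and set $B_1=B/\|B\|_\infty$. Since $\|B\|_\infty\ge\rho^N/2$, we have $\rho^N|B_1|\le2$ on $\overline\Omega$. The maximum principle gives $|B_1|\le2(|w|/\rho)^N$ in $\mathbb D\setminus E$ and $|B_1|\le1$ outside $\mathbb D$.

Cauchy's estimate on disks of radius $c/N$ now gives $|B_1'|\le CN$ on $\mathbb T$, so $\|B_1\|_2^2\ge c/N$. Apply Theorem 4.1 to $f_{1/2}$ and $B_1$, and multiply both systems by $\rho^N$. For a small fixed $\epsilon$, they lie in $\mathcal G$ and have the same samples. One of them has excess at least $c\rho^N/N$. ∎

Finally, we justify the claim in the introduction about recovering $G$. If an algorithm samples $f_{1/2}$ on $Z$, then it cannot distinguish $f_{1/2}$ from $f_{1/2}+\epsilon B$. These two members of $\mathcal G_\tau$ differ by at least $\epsilon\rho^N/2$ in $\|\cdot\|_\infty$.

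## 5. Conclusion

On the classes $\mathcal G_\tau$ with small fixed $\tau>0$, fitting followed by HNA has the best possible geometric rate for frequency-response data and for nonadaptive data. Two rounds of samples in the right half-plane square the excess, and no deterministic algorithm improves on this by more than a constant factor. We have not determined the sharp dependence on $\tau$. We also make no claim about noisy data, arithmetic cost, or whether block-AAA produces the bounded interpolants used in our upper bounds.

## Appendix A. Proof of Lemma 2.2

Let $\nu_t$ be the probability measure on $L_t$ that is uniform in $\arg w$. The function $-\log\max\{t,|w|\}$ is continuous, vanishes on $\partial E$, and is harmonic off $L_t$. Near $L_t$, in the coordinate $w$, it is the logarithmic potential of $\nu_t$. It is therefore the Green potential of $\nu_t$ in $\Omega$, which gives
$$\int\log|B_Z|\,d\nu_t=\sum_{j=1}^N\log\max\{t,|w(z_j)|\}.$$
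The right side is at least $N\log t$. It equals $N\log\rho$ when $t=\rho^2$ and $Z\subset\mathbb T$. This proves the two bounds on maxima in (a). The bound on $\|B_Z\|_2$ follows from Jensen's inequality, because $\nu_\rho$ has a bounded density.

For (b), write
$$g(z,z')=-\log|w(z)-w(z')|+\chi(z,z')\qquad(z,z'\in L_t).$$
The function $\chi$ is smooth, since $\varphi\circ w^{-1}$ is conformal near the circle $|w|=t$. Both $g$ and the logarithmic term have $\nu_t$-mean $-\log t$ in $z'$, so $\chi$ has mean zero. The error bound for Riemann sums gives $\sum_j\chi(z,z_j)=O(1)$, uniformly in $z$ and $N$. Hence
$$|B_Z|\le C|w^N-w(z_1)^N|\le2Ct^N\quad\text{on }L_t.$$
Now apply the maximum principle to $B_Z/w^N$ between $\partial E$ and $L_t$, and to $B_Z$ beyond $L_t$.

For (c), write $B_Z=\psi\prod_j(1/z-1/z_j)$, where $\psi$ is analytic and nonzero near $\overline\Omega$. By Runge's theorem, some polynomial in $1/z$ is within $\frac14|\psi|$ of $\frac34\psi$ on $\overline\Omega$. Substituting this polynomial for $\psi$ defines $B$. ∎

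## Appendix B. Proof of Theorem 3.2

*Proof of Lemma 3.1.* Put $\Delta=F_2-F_1$, $\Psi=F_1\Theta-H$, and $\delta=\eta/\gamma$. Since $\gamma\le1$, the maximum principle gives $\|H\|\le2$ in $\mathbb D$, so $\|\Psi\|\le3$ on $\partial E$. By (2.1) and (3.1), $\|\Delta^\#\|\le\eta^2$ on $E$.

Thus $Y$ and $F_1Y$ are bounded by $3\delta^2$ on $\partial E$, and their poles in $\overline{\mathbb D}$ lie inside $E$. On $\mathbb T$, their projections under $P_-$ are Cauchy integrals over $\partial E$. Therefore,
$$\|P_-Y\|_\infty+\|P_-(F_1Y)\|_\infty\le C\delta^2. \tag{B.1}$$

Write $\Theta'=\Theta+P_+Y$ and $H'=H+P_+(F_1Y)$. On $\mathbb T$, set $V=\Psi\Theta^{-1}/\gamma$ and $D=\Delta/\gamma$. Then $\|V\|\le1$, $\|D\|\le\delta$, and $Y=D^*V\Theta$. From (B.1) and $\|\Delta Y\|\le\delta^2$, we obtain
$$\Theta'=(I+D^*V)\Theta+O(\delta^2),\qquad F_2\Theta'-H'=\gamma(V+D)\Theta+O(\delta^2).$$
For small $c_0$, we have $\|\Theta'-\Theta\|_\infty\le1/2$. Then $\det\Theta'$ has the same winding number as $\det\Theta$, so $\Theta'H^2$ has codimension at most $k$. Since $\Gamma_{\Phi'}$ vanishes on this subspace, $P_-\Phi'\in\mathcal R_k$. We also have
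$$F_2-\Phi'=\gamma W+O(\delta^2),\qquad W=(V+D)(I+D^*V)^{-1}.$$

To bound $W$, let $y=(I+D^*V)x$, so that $\|x\|\le2\|y\|$. The cross terms cancel in
$$\|y\|^2-\|Wy\|^2=\|x\|^2-\|Vx\|^2+\|D^*Vx\|^2-\|Dx\|^2\ge-4\delta^2\|y\|^2.$$
Hence $\|W\|\le1+2\delta^2$, which proves the first inequality. The second follows from $F_1-\Phi=\gamma V$, $\|W-V\|\le C\delta$, and $\|\Delta\|_\infty\le\eta$. ∎

The next lemma records what the second round of samples achieves.

**Lemma B.1.** *In Round II, let $F=G-\Phi$ and $\Delta=G-F_2$. For all unit vectors $x\in H^2$ and $y\in H^2_-$,*
$$|\langle\Gamma_Fx,\Gamma_\Delta\Gamma_F^*y\rangle|\le C\eta^2.$$

*Proof.* Put $b=\det\Theta$, $\xi=\Gamma_Fx$, and $\xi'=J\Gamma_F^*y=\Gamma_{F^T}Jy$. Both $\xi$ and $\xi'$ are rational.

The function $bF=bG-H\operatorname{adj}\Theta$ is analytic and bounded by $3$ on $\overline{\mathbb D}\setminus\operatorname{int}E$. Also, $b\xi=bFx-bP_+(Fx)$, and point evaluations on $E$ are uniformly bounded on $H^2$. Thus $b\xi$ has no poles in $\overline{\mathbb D}\setminus\operatorname{int}E$ and is bounded by $C$ on $\partial E$. The same holds for $b\xi'$.

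Let $Z'$ list the reflected zeros of $b$. The maximum principle outside $\mathbb D$ gives $|B_{Z'}|\le|b^\#|$ there. By (2.1), we have $\|\Delta\|\le2|B_{Z_n}||B_{Z'}|^2$. Hence $\Delta^\#/b^2$ is analytic on $\overline{\mathbb D}$, and (3.1) bounds it by $\eta^2$ on $E$. Moving the contour gives
$$\langle\Gamma_Fx,\Gamma_\Delta\Gamma_F^*y\rangle=\frac1{2\pi i}\oint_{\mathbb T}\xi'^T\Delta^\#\xi\,dz=\frac1{2\pi i}\oint_{\partial E}(b\xi')^T\frac{\Delta^\#}{b^2}(b\xi)\,dz=O(\eta^2).\qquad∎$$

*Proof of Theorem 3.2.* Let $\sigma=\sigma_{k+1}(G)$, so that $|\sigma-\gamma|\le\eta$ by Weyl's inequality. If the algorithm stops in Round I, the excess is at most $2\eta$ by (1.1). In that case $\sigma^2\le2\gamma^2+2\eta^2\le C\eta$, so the excess is also at most $C\eta^2/\sigma^2$.

Otherwise, $\eta\le c_0\gamma^2/2$, which implies $\gamma/2\le\sigma\le2\gamma$ and $\eta\le c_0\sigma$. Lemma 3.1, applied to the pair $(G,F_1)$, gives $\gamma\le\sigma+C\eta^2/\sigma^2$. Applying it to $(F_1,F_2)$ then gives $\hat G\in\mathcal R_k$ and
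$$\|F_2-\Phi'\|_H\le\sigma+C\eta^2/\sigma^2,\qquad\|\Phi'-\Phi\|_\infty\le C\eta. \tag{B.2}$$

Let $\mu=\|G-\Phi'\|_H\ge\sigma$, and choose unit vectors with $\Gamma_{G-\Phi'}x=\mu y$ and $\Gamma_{G-\Phi'}^*y=\mu x$. In the notation of Lemma B.1, the second bound in (B.2) shows that
$$x=\mu^{-1}\Gamma_F^*y+O(\eta/\sigma),\qquad y=\mu^{-1}\Gamma_Fx+O(\eta/\sigma).$$
Since $\|\Gamma_\Delta\|\le\eta$, Lemma B.1 gives $|\langle\Gamma_\Delta x,y\rangle|\le C\eta^2/\sigma^2$. Consequently,
$$\mu=\langle\Gamma_{F_2-\Phi'}x,y\rangle+\langle\Gamma_\Delta x,y\rangle\le\sigma+C\eta^2/\sigma^2.$$
In this case $\eta\le C\sigma^2$, so the excess is also at most $C\eta$. ∎

## Appendix C. Proof of Theorem 4.1

In this appendix, constants may depend on $f$ and $k$, and $\sigma=\sigma_{k+1}(f)$. For $x,y\in H^2$, write
$$[F;x,y]=\int zFxy=\frac1{2\pi i}\oint_{\mathbb T}Fxy\,dz.$$
This bilinear form has norm $\|F\|_H$.

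Regard $H^2$ as a real Hilbert space with inner product $(x,y)=\operatorname{Re}\langle x,y\rangle$. The operator $S_F=J\Gamma_F$ satisfies $(S_Fx,y)=\operatorname{Re}[F;x,y]$, so it is self-adjoint. Since $S_F^2=\Gamma_F^*\Gamma_F$ and $S_F(ix)=-iS_Fx$, its positive eigenvalues are the nonzero Hankel singular values, with the same multiplicities.

Choose a unit vector $v$ with $S_fv=\sigma v$. It is rational and has no poles in $\overline{\mathbb D}$. By Theorem 2.1(b), $f-r_0$ has the same Hankel operator as $\sigma\phi$, where $\phi=\bar z\bar v/v$ on $\mathbb T$. Since $\sigma_k>\sigma$, the function $r_0$ has degree exactly $k$. Let $q$ be its monic denominator, and put $\tilde q=z^kq^\#$.

**Lemma C.1.** *The function $x_0=v/(q\tilde q)$ has no zeros or poles in $\overline{\mathbb D}$, and $\phi=z^{-2k-1}x_0^\#/x_0$.*

*Proof.* Since $\Gamma_fv=\sigma\phi v$, we have $\Gamma_{r_0}v=0$. Hence $o=v/q$ is analytic on $\overline{\mathbb D}$.

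Suppose that $o(a)=0$ with $|a|\le1$. For a polynomial $u$ of degree at most $k+1$, the function $x=vu/(\tilde q\,(z-a))$ lies in $qH^2$, and
$$\phi x=\frac{o^\#u}{z^{k+1}(z-a)}\in H^2_-.$$
Thus $\|\Gamma_fx\|=\sigma\|x\|$ on a space of dimension $k+2$, which contradicts $\sigma_{k+2}<\sigma$. The formula for $\phi$ follows from $q\tilde q=z^k|q|^2$ on $\mathbb T$. ∎

Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $2k$. For $T\in\mathcal T$, define
$$\Lambda_T(F)=\int F\bar\phi\,T|x_0|^2=\frac1{2\pi i}\oint_{\mathbb T}Fx_0^2\,z^{2k}T\,dz.$$
We call $T$ a *density* if $T\ge0$ and $\int T|x_0|^2=1$. By the Fejér–Riesz theorem, a density equals $|u|^2$ for a polynomial $u$ of degree at most $2k$. The unit vectors
$$x=x_0u,\qquad y=x_0z^{2k}u^\# \tag{C.1}$$
satisfy $\Lambda_T(F)=[F;x,y]$. Since $\Lambda_T(f-r_0)=\sigma$, every density gives
$$\|f-r_0+\Delta\|_H\ge\sigma+\operatorname{Re}\Lambda_T(\Delta). \tag{C.2}$$

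The density $T_0=|q|^4$ is strictly positive, and $\Lambda_{T_0}(F)=[F;v,v]$. Let $\mathcal U\subset\mathcal T$ be the hyperplane defined by $\int U|x_0|^2=0$. Then $T_0+U$ is a density for all small $U\in\mathcal U$.

We first show that a nearly optimal model lies close to $r_0$.

**Lemma C.2.** *For all $r\in\mathcal R_k$, we have $\|r-r_0\|_H\le C\operatorname{exc}(f,r)$.*

*Proof.* Suppose instead that $\operatorname{exc}(f,r_j)/\|r_j-r_0\|_H\to0$ for a sequence $r_j\ne r_0$. Since $\|r_j-r_0\|_H\le\operatorname{exc}(f,r_j)+2\sigma$, the operators $\Gamma_{r_j}$ are bounded and $\operatorname{exc}(f,r_j)\to0$. Every weak limit point is an optimal Hankel approximant of rank at most $k$, so it equals $\Gamma_{r_0}$. Hence the Laurent coefficients of $r_j$ converge to those of $r_0$.

The leading $k\times k$ block of the Hankel matrix of $r_0$ is nonsingular, because $r_0$ has degree exactly $k$. The coefficients of the monic denominator solve a linear system with this block. Therefore the denominators $q_j$ of $r_j$ eventually have degree $k$ and converge to $q$.

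Write $r_j-r_0=t_ju_j/(qq_j)$, where $t_j>0$, $\deg u_j<2k$, and $\|u_j\|_2=1$. Along a subsequence, $(r_j-r_0)/t_j$ converges uniformly on $\mathbb T$ to some $u/q^2\neq0$ with $\deg u<2k$. In particular, $\operatorname{exc}(f,r_j)=o(t_j)$. By (C.2), $\operatorname{Re}\Lambda_T(u/q^2)\ge0$ for every density $T$. Also, $\Lambda_{T_0}(u/q^2)=0$ by Cauchy's theorem. Testing with $T_0\pm U$ gives
$$\operatorname{Re}\frac1{2\pi i}\oint_{\mathbb T}\frac{ux_0^2}{q^2}\,z^{2k}T\,dz=0\qquad\text{for all }T\in\mathcal T. \tag{C.3}$$

This integral depends only on $z^{2k}T$ modulo $q^2$. If $q^2$ divides $z^{2k}T$, then $T/T_0=z^{2k}T/(q\tilde q)^2$ is analytic on $\overline{\mathbb D}$ and real on $\mathbb T$, so it is constant. The real-linear map $T\mapsto z^{2k}T\bmod q^2$ thus has a one-dimensional kernel. Its domain and target have real dimensions $4k+1$ and $4k$, so it is onto.

Hence (C.3) holds with any complex polynomial in place of $z^{2k}T$, and $ux_0^2/q^2$ has no poles in $\mathbb D$. By Lemma C.1, $q^2$ divides $u$. This forces $u=0$, a contradiction. ∎

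Next, we show that $r_0$ loses its optimality when $f$ is perturbed. For a stable rational $\Delta$ with $\|\Delta\|_\infty$ small, we have
$$\sigma_{k+1}(f+\Delta)=\sigma+\operatorname{Re}\Lambda_{T_0}(\Delta)+\big((\sigma-S_f)^{-1}QS_\Delta v,\,QS_\Delta v\big)+O(\|\Delta\|_\infty\|\Delta\|_2^2). \tag{C.4}$$
Here $Q$ projects onto the real orthogonal complement of $v$, and the inverse is taken on that subspace. To see this, take the Schur complement in the eigenvalue equation for $\sigma'=\sigma_{k+1}(f+\Delta)$. This gives (C.4) without a remainder, but with the resolvent $(\sigma'-QS_{f+\Delta}Q)^{-1}$. Since $\sigma$ is simple, the two resolvents differ by $O(\|\Delta\|_\infty)$. Finally, $\|S_\Delta v\|\le\|v\|_\infty\|\Delta\|_2$.

**Lemma C.3.** *For each $a\in\mathcal A$, there is a polynomial $h$ in $1/z$ such that, for all small $\epsilon$ and all $B$ as in Theorem 4.1,*
$$\max_{|\zeta|=1}\operatorname{exc}(f+\epsilon\zeta hB,r_0)\ge c\epsilon|B(a)|-C\epsilon^2\|B\|_2^2.$$

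*Proof.* The function $\phi$ has a pole at $a^\#$ and satisfies $\phi\phi^\#=1$, so $\phi(a)=0$. By Lemma C.1, the function $\psi=z^{2k+1}x_0$ has a pole at $a$.

The real-linear map $T\mapsto(z^{-2k}T)(a)$ takes $\mathcal T$ onto $\mathbb C$. For finite $a$, this holds because $a+a^{-1}$ and $i(a-a^{-1})$ cannot both be real when $|a|>1$. For $a=\infty$, the map returns the leading coefficient. Its kernel therefore cannot contain the hyperplane $\mathcal U$. Choose $U\in\mathcal U$ outside the kernel, scaled so that $T_0+U$ is a density.

In the variable $\xi=1/z$, we have
$$\Lambda_U(F)=\frac1{2\pi i}\oint_{|\xi|=1}FW\,d\xi,\qquad W=\psi^2z^{-2k}U.$$
The rational function $W$ has a pole at $\xi=1/a$. Choose a polynomial $h(\xi)$ so that the only pole of $hW$ in $|\xi|\le1$ is a simple pole at $1/a$. Then $\Lambda_U(hB)$ is a fixed nonzero multiple of $B(a)$.

By (C.2) with $T=T_0+U$ and by (C.4),
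$$\operatorname{exc}(f+\Delta,r_0)\ge\operatorname{Re}\Lambda_U(\Delta)-C\|\Delta\|_2^2.$$
Take $\Delta=\epsilon\zeta hB$, with $\zeta$ chosen to make $\Lambda_U(\Delta)\ge0$. ∎

**Lemma C.4.** *There are four polynomials $h$ in $1/z$ such that, for all small $\epsilon$ and all $B$ as in Theorem 4.1, one of them satisfies*
$$\operatorname{exc}(f+\epsilon hB,r_0)\ge c\epsilon^2\|B\|_2^2.$$

*Proof.* Let $\lambda$ run through the poles of $f$ and of $r_0$, with multiplicity, and put
$$\theta=\prod_\lambda\frac{z-\lambda}{1-\bar\lambda z},\qquad h_0=\prod_\lambda(z^{-1}-\bar\lambda)^2.$$
Both $\Gamma_f$ and $\Gamma_{r_0}$ vanish on $\theta H^2$, and $\theta^2h_0=\prod_\lambda(1-\lambda/z)^2$ is stable. Consider a small perturbation $\Delta$ equal to $h_0$ times a stable function.

Let $T$ be a density, take $x,y$ from (C.1), and set $A_T=\int|\Delta|^2T|x_0|^2$. The vectors $x$ and $y$ attain the norm of $\Gamma_{f-r_0}$, so they are orthogonal to $\theta H^2$. Hence $\theta Jx\in H^2$, and
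$$J(\Delta x)=\theta\cdot\overline{\theta^2\Delta}\cdot\theta Jx\in\theta H^2. \tag{C.5}$$
The same holds for $y$. It follows that $[\Delta;x,y]=\langle y,J(\Delta x)\rangle=0$, while $[\Delta;x,J(\Delta x)]=[\Delta;J(\Delta y),y]=A_T$.

The vectors $x'=x+\sigma^{-1}J(\Delta y)$ and $y'=y+\sigma^{-1}J(\Delta x)$ both have squared norm $1+A_T/\sigma^2$, and
$$\operatorname{Re}[f-r_0+\Delta;x',y']\ge\sigma+2A_T/\sigma-\|\Delta\|_\infty A_T/\sigma^2.$$
Since $A_T\le C\|\Delta\|_2^2$, we obtain
$$\|f-r_0+\Delta\|_H\ge\sigma+A_T/\sigma-C\|\Delta\|_\infty\|\Delta\|_2^2.$$

For $T=T_0$, we may take $x=y=v$. Then $\Lambda_{T_0}(\Delta)=0$, and (C.5) shows that $S_\Delta v=J(\Delta v)$ lies in the kernel of $S_f$. Thus (C.4) becomes
$$\sigma_{k+1}(f+\Delta)=\sigma+A_{T_0}/\sigma+O(\|\Delta\|_\infty\|\Delta\|_2^2).$$
Subtracting gives
$$\operatorname{exc}(f+\Delta,r_0)\ge\sigma^{-1}\int|\Delta|^2(T-T_0)|x_0|^2-C\|\Delta\|_\infty\|\Delta\|_2^2. \tag{C.6}$$

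It remains to make the integral positive. Let $z_0=\int z|x_0|^2\big/\int|x_0|^2$, which lies in $\mathbb D$. The four functions $U=\pm\operatorname{Re}(z-z_0)$ and $U=\pm\operatorname{Im}(z-z_0)$ belong to $\mathcal U$. For each one, the Fejér–Riesz theorem gives a polynomial $h_U$ in $1/z$ that is divisible by $h_0$ and satisfies $|h_U|^2=|h_0|^2(3+U)$ on $\mathbb T$. Then
$$\sum_U|h_U|^2U=2|h_0|^2|z-z_0|^2\ge c\quad\text{on }\mathbb T.$$
By Lemma C.1, $|x_0|$ is bounded below on $\mathbb T$. Hence some $U$ satisfies $\int|h_UB|^2U|x_0|^2\ge c\|B\|_2^2$.

Apply (C.6) with $\Delta=\epsilon h_UB$ and $T=T_0+tU$, where $t>0$ is small and fixed. The right side is at least $(c\epsilon^2-C\epsilon^3)\|B\|_2^2$, which proves the lemma. ∎

*Proof of Theorem 4.1.* Let $\mathcal H$ consist of the polynomials from Lemmas C.3 and C.4, and fix a small $\epsilon$. Choose $\Delta=\epsilon\zeta hB$ to maximize $M=\operatorname{exc}(f+\Delta,r_0)$ over $h\in\mathcal H$ and $|\zeta|=1$.

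With constants now depending on $\epsilon$, Lemma C.4 gives $\|B\|_2^2\le CM$. Lemma C.3 then gives $\max_{\mathcal A}|B|\le CM$. Finally, for every $r\in\mathcal R_k$, Lemma C.2 yields
$$M\le\operatorname{exc}(f+\Delta,r)+\|r-r_0\|_H\le\operatorname{exc}(f+\Delta,r)+C\operatorname{exc}(f,r).$$
Combining these three inequalities proves the theorem. ∎

## References

1. V. M. Adamyan, D. Z. Arov, and M. G. Krein, *Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem*, Math. USSR-Sb., 15 (1971).
2. C. K. Chui and X. Li, *Continuity of best Hankel approximation and convergence of near-best approximants*, SIAM J. Control Optim., 31 (1993).
3. S. D. Fisher and C. A. Micchelli, *The n-width of sets of analytic functions*, Duke Math. J., 47 (1980).
4. K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, Internat. J. Control, 39 (1984).
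5. I. V. Gosea, S. Gugercin, and C. Beattie, *Data-driven balancing of linear dynamical systems*, SIAM J. Sci. Comput., 44 (2022).
6. G. Gu, P. P. Khargonekar, and E. B. Lee, *Approximation of infinite-dimensional systems*, IEEE Trans. Automat. Control, 34 (1989).
7. S. Gugercin, A. C. Antoulas, and C. Beattie, *$H_2$ model reduction for large-scale linear dynamical systems*, SIAM J. Matrix Anal. Appl., 30 (2008).
8. E. Hayashi, L. N. Trefethen, and M. H. Gutknecht, *The CF table*, Constr. Approx., 6 (1990).
9. L. Meier and D. Luenberger, *Approximation of linear constant systems*, IEEE Trans. Automat. Control, 12 (1967).
10. V. V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.
11. L. N. Trefethen, *The factor of 2 in rational approximation*, arXiv:2612.10706.
12. S. Tu, R. Boczar, and B. Recht, *Minimax lower bounds for $\mathcal H_\infty$-norm estimation*, arXiv:1809.10855.
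13. A. Yu and A. Townsend, *Leveraging the Hankel norm approximation and block-AAA algorithms in reduced order modeling*, arXiv:2304.03813.
14. U. Zulfiqar, Q.-Y. Song, Z.-H. Xiao, L. Du, and V. Sreeram, *Compression and distillation of data quadruplets in non-intrusive reduced-order modeling*, arXiv:2501.16683.
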